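\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sublinear Time Approximate Partial Sums via Adaptive Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many items of a list $a_1,\ldots,a_n$ in $[0,1]$ must be read to approximate all partial sums $S_k=a_1+\cdots+a_k$ within a factor $1+\epsilon$. Let $T=\sum_k 1/(1+S_k)$, and let $H\le\ln\ln n+O(1)$ be the entropy with which $T$ is spread over the dyadic scales of $S_k$. For a small constant $\epsilon$, the answer is $\Theta(T(1+H))$ for every growth pattern of the partial sums. A two-pass algorithm attains this bound without knowing the pattern, with optimal dependence on $\epsilon$ and on the failure probability $\alpha$. For fixed $\epsilon\in(0,1]$ and $\alpha$, we also show that the best multiple of $T$ that suffices for all lists is $(1-\alpha+o(1))\kappa(\epsilon)\ln\ln n$, where $\kappa(\epsilon)$ is given by the dilogarithm. One pass attains this constant, and one pass must pay it even on lists with $H=O(1)$.
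\end{abstract}

\centerline{{\bf Key words:} Randomization; Partial Sums; Sublinear Time; Entropy.}

\section{Introduction}

A series is described by the whole sequence of its partial sums, and a long list of measurements by its running total. Let $L$ be a list $a_1,\ldots,a_n$ in $[0,1]$, and let $S_k=a_1+\cdots+a_k$. The numbers $s_1,\ldots,s_n$ are a {\it $(1+\epsilon)$-approximation for the partial sum problem} if ${S_k\over 1+\epsilon}\le s_k\le(1+\epsilon)S_k$ for every $k$. An algorithm may read any positions of $L$. Its {\it cost} on $L$ is the expected number of items it reads, and it {\it fails} if even one $s_k$ is wrong. A {\it one-pass} algorithm reads positions in increasing order. It knows $n$, has unlimited memory, and may postpone its output to the end.

The last sum $S_n$ alone is well understood. Fu, Li, and Peng~\cite{FLP} approximated it with $O({n\log\log n\over S_n})$ uniform samples, and proved a lower bound $\Omega({n\over S_n})$ for lists whose sum is prescribed up to a constant factor. The stopping rule of Dagum, Karp, Luby, and Ross~\cite{DKLR} takes $O({n\log(1/\alpha)\over\epsilon^2S_n})$ expected samples at failure probability $\alpha$, so one sum does not need the factor $\log\log n$. Instance-optimal estimation was developed further in~\cite{NRTT}, and sums under weighted sampling were studied in~\cite{MPX,BT,BMP}.

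Running totals have been studied in models that see every item and pay for memory or communication. Morris~\cite{Morris} introduced the approximate counter, and Nelson and Yu~\cite{NY} determined its space complexity. Huang, Yi, and Zhang~\cite{HYZ} tracked a distributed count by sampling at a decreasing rate. B{\l}asiok~\cite{Bl} showed that tracking distinct elements at all times needs $\Omega(\epsilon^{-2}\log\log n)$ bits. Our algorithms are built on Morris's counter, which can toss its coin before it looks at an item. As in~\cite{NY}, we count exactly at the start and analyze the counter through its waiting times. Put $T=\sum_k{1\over 1+S_k}$. For $0$-$1$ lists and fixed $\epsilon$, the bounds of~\cite{NY} and a union bound lead to cost $O(T\log\log n)$, and we regard this as the previous state of the art.

We ask how many reads all the partial sums really need, and when the factor $\log\log n$ is necessary. We know of no earlier study of this question. The answer is that $\log\log n$ should be replaced by $1+H$ for an entropy $H$ of the list. Theorems~\ref{main} and~\ref{lower-class} give bounds that match up to an absolute constant for every growth pattern, every $\epsilon\le{1\over200}$, and every $\alpha\le{1\over4}$. If $S_k$ grows like $\sqrt k$, all $n$ partial sums cost $O({n\over S_n})$, the price of the last one. If $S_k$ grows like $k$, they cost $\Theta(\log n\log\log n)$. Theorems~\ref{one-pass} and~\ref{lower-sharp} give the exact constant in front of $T\ln\ln n$ for every fixed $\epsilon\in(0,1]$, and separate one pass from two by a factor of order $\log\log n$.

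The idea of sharing the failure probability among scales in proportion to their costs comes from the gap entropy of Chen and Li~\cite{CL} for best arm identification, whose conjecture was recently resolved~\cite{AKL}. Our lower bounds use posterior odds, in the spirit of noisy computation~\cite{FRPU}, and changes of measure at many scales, which go back to Farrell~\cite{Farrell}.

\section{Randomized Algorithms for the Partial Sum Problem}

This section gives a two-pass algorithm that adapts to the list, and then a one-pass algorithm with the best leading constant.

\subsection{Chernoff Bounds}

We need a standard Chernoff bound and a version for exponential variables.

\begin{theorem}[\cite{DP}]\label{chernoff}
Let $X$ be a sum of independent random variables in $[0,1]$, and let $\mu=\E X$. For $0<\delta\le1$, $\Pr(|X-\mu|>\delta\mu)\le2e^{-\delta^2\mu/3}$.
\end{theorem}

For $y<1$, put $\psi(y)=-y-\ln(1-y)$. This function is zero at $0$ and increases as $y$ moves away from $0$. Also, $\psi(y)\le y^2$ for $|y|\le{1\over2}$.

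\begin{lemma}\label{exp}
Let $Y_0,Y_1,\ldots$ be independent exponential variables of mean $1$, and let $Z_i=\sum_{l<i}w_l(Y_l-1)$. If $\vartheta w_l<1$ for all $l<N$, then
\[\Pr\Big(\max_{i\le N}\vartheta Z_i\ge x\Big)\le\exp\Big(-x+\sum_{l<N}\psi(\vartheta w_l)\Big).\]
\end{lemma}

\begin{proof}
We have $\E e^{y(Y_l-1)}=e^{\psi(y)}$. Apply Doob's maximal inequality to the submartingale $e^{\vartheta Z_i}$.\qed
\end{proof}

We also use Gibbs' inequality: if $t=\sum_jt_j$ and $\sum_jp_j\le1$, with nonnegative terms, then $\sum_jt_j\ln{1\over p_j}\ge\sum_jt_j\ln{t\over t_j}$. Terms with $t_j=0$ are always omitted.

\subsection{A Two-Pass Algorithm}

\begin{definition}
For $b\ge1$, the {\it $b$-partition} of $L$ divides its positions into the {\it levels} $B_j=\{k:b2^j\le b+S_k<b2^{j+1}\}$, $j\ge0$. Define
\[t_j=\sum_{k\in B_j}{1\over b+S_k},\qquad T_b=\sum_jt_j,\qquad H_b=\sum_j{t_j\over T_b}\ln{T_b\over t_j}.\]
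We write $T=T(L)$ for $T_1$ and $H=H(L)$ for $H_1$. Given $\epsilon$ and $\alpha$, we set
\[\lambda=\ln{1\over\alpha},\qquad b={\lambda\over\epsilon^2},\qquad \Phi(L)={T_b(\lambda+H_b)\over\epsilon^2}.\]
\end{definition}

\begin{theorem}\label{main}
Let $0<\epsilon\le1$ and $0<\alpha\le{1\over4}$. There is a two-pass algorithm that, on every list $L$, gives a $(1+\epsilon)$-approximation for the partial sum problem with failure probability at most $\alpha$ and cost $O(\Phi(L))$. The implied constant is absolute.
\end{theorem}

\begin{definition}
A {\it ladder} is a sequence $0<x_0<x_1<\cdots$ whose gaps $w_i=w(x_i)=x_{i+1}-x_i$ are nondecreasing. Let $\tau_i=x_0+\sum_{l<i}w_lY_l=x_i+Z_i$. The {\it counter} of the ladder is the process with $X(s)=x_i$ for $\tau_i\le s<\tau_{i+1}$.
\end{definition}

The idea is as follows. The counter is a Markov process that leaves $x$ at rate $1/w(x)$, and we use the partial sum as its clock. An item advances the clock by at most $1$, so it can be skipped unless a jump is that near. Making level $j$ accurate with failure probability $\alpha_j$ costs about $\epsilon^{-2}t_j\ln{1\over\alpha_j}$. The best choice is $\alpha_j=\alpha t_j/T_b$, and it gives the cost $\Phi(L)$.

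The numbers $t_j$ are unknown, so a first pass guesses them with a very coarse counter. This pass misplaces many positions, and we compensate by smoothing the guesses over neighboring levels. The second pass is correct with probability at least $1-\alpha$ whatever the guesses are. They affect only its cost.

\vskip10pt
{\bf Procedure Scan$((x_i),u,L)$}

Input: a ladder $(x_i)$, an offset $u\in\{0,x_0\}$, and a list $L$.

Steps:
\begin{enumerate}[1.]
\item If $u=x_0$, start the counter in state $x_0$.
\item If $u=0$, read the items in order and compute $S_k$ exactly, until $S_k\ge x_0$ or the list ends. In the first case, start the counter in state $x_0$ and run it for time $S_k-x_0$.
\item For each remaining position $k$, with the counter in state $x$:
\item \qquad Draw an exponential waiting time $Y$ of mean $w(x)$.
\item \qquad If $Y>1$, skip $a_k$.
\item \qquad Else read $a_k$ and run the counter for time $a_k$, with first waiting time $Y$.
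\end{enumerate}

{\bf End of Procedure}

\vskip10pt
{\bf Algorithm Approximate-Partial-Sums$(\epsilon,\alpha,n,L)$}

Input: an accuracy $\epsilon$, a failure bound $\alpha$, and a list $L$ of length $n$.

Steps:
\begin{enumerate}[1.]
\item Phase 1:
\item \qquad Run Scan with the ladder $(b2^i)_{i\ge0}$ and offset $b$.
\item \qquad Let $X_k=b2^{i_k}$ be the state after position $k$, and $\hat T:=\sum_k1/X_k$.
\item \qquad For $j\ge0$, let $\pi_j:={1\over3\hat T}\sum_k2^{-|i_k-j|}/X_k$ and $\ell_j:=\lceil\log_2{1\over\alpha\pi_j}\rceil$.
\item Phase 2:
\item \qquad Let $M:=\lceil256/\epsilon^2\rceil$.
\item \qquad Form a ladder by cutting each $[b2^j,b2^{j+1}]$ into $M\ell_j$ equal gaps.
\item \qquad Run Scan with this ladder and offset $0$.
\item \qquad Output $s_k:=S_k$ if $S_k<b$, and the state after position $k$ otherwise.
\end{enumerate}

{\bf End of Algorithm}
\vskip10pt

We have $\sum_j\pi_j\le1$ and ${1\over2}\le\pi_{j+1}/\pi_j\le2$. Hence $\ell_j\ge\lambda\ge1$ and $|\ell_{j+1}-\ell_j|\le1$. In particular, the gaps $v_j=b2^j/(M\ell_j)$ of Phase~2 are nondecreasing. Four lemmas give the analysis.

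\begin{lemma}\label{counter}
Assume that $x_{i+1}\le qx_i$ for all $i$.
\begin{enumerate}
\item The states produced by Scan have the joint distribution of the variables $X(u+S_k)$. If $u+S_{k-1}\ge x_0$, then $a_k$ is read with probability at most $\E[1/w(X(u+S_{k-1}))]$.
\item For $s\ge x_0$, we have $\E X(s)\le s$, $\E X(s)^{-2}\le q^4/s^2$, and $\E X(s)^{-1}\le q^2/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1: Exponential waiting times are memoryless, so they may be redrawn at each position. If $Y>1\ge a_k$, the counter does not move. Finally, $\Pr(Y\le1)\le1/w(x)$.

Statement 2: The jump rates are bounded. Thus, for bounded $g$,
\[{d\over ds}\E g(X)=\E\,{g(X+w(X))-g(X)\over w(X)}.\]
Taking $g(x)=\min(x,K)$ and letting $K\to\infty$ gives $\E X(s)\le s$. For $g(x)=x^{-2}$, the quotient is $-{1\over x^2(x+w)}-{1\over x(x+w)^2}\le-{2\over q^2x^3}$. By Jensen's inequality, $y(s)=\E X(s)^{-2}$ satisfies $y'\le-2y^{3/2}/q^2$. Hence $(y^{-1/2})'\ge q^{-2}$. Since $y(x_0)^{-1/2}=x_0$, we get $y(s)^{-1/2}\ge s/q^2$. The last bound follows by the Cauchy--Schwarz inequality.\qed
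\end{proof}

\begin{lemma}\label{phase1}
Phase 1 has cost at most $8T_b$, and $\E\sum_jt_j\ell_j=O(T_b(\lambda+H_b))$.
\end{lemma}

\begin{proof}
Here $q=2$ and $w(x)=x$. By Lemma~\ref{counter}, item $a_k$ is read with probability at most ${4\over b+S_{k-1}}\le{8\over b+S_k}$, and $\E\hat T\le4T_b$.

Fix a nonempty level $B_j$. Let $U_j$ be the average of $\max(1,X_k/(b2^j))$ over $k\in B_j$. Since $\E X_k\le b+S_k<b2^{j+1}$, we have $\E U_j\le3$. Also,
\[{2^{-|i_k-j|}\over X_k}={1\over b2^j}\max\Big(1,{X_k\over b2^j}\Big)^{-2}.\]
Sum this over $k\in B_j$. The convexity of $x^{-2}$ and the bound $|B_j|/(b2^j)\ge t_j$ give $\pi_j\ge t_j/(3\hat TU_j^2)$. By the concavity of the logarithm,
\[\E\ln{1\over\pi_j}\le\ln{3\,\E\hat T\over t_j}+2\ln\E U_j\le\ln{108\,T_b\over t_j}.\]
Multiplying by $t_j$ and summing proves the lemma.\qed
\end{proof}

\begin{lemma}\label{correct}
For every outcome of Phase 1, Phase 2 fails with probability at most $\alpha$.
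\end{lemma}

\begin{proof}
Let $\delta=\epsilon/4$ and fix $j\ge0$. The squares of the gaps below $b2^{j+1}$ add up to $\sum_{i\le j}b2^iv_i\le2M\ell_jv_j^2$. Apply Lemma~\ref{exp} with $\vartheta=\pm\delta/(4v_j)$. The probability that $|Z_i|>\delta b2^j$ for some $x_i\le b2^{j+1}$ is at most
\[2\exp\Big(-{\delta^2M\ell_j\over4}+{\delta^2M\ell_j\over8}\Big)\le2e^{-2\ell_j}\le2^{-\ell_j}\le\alpha\pi_j.\]
With probability at least $1-\alpha$, this happens for no $j$. In that case, an output $s_k=x_i\in[b2^j,b2^{j+1})$ satisfies
\[(1-\delta)x_i\le\tau_i\le S_k<\tau_{i+1}\le x_i+v_j+\delta x_i\le(1+2\delta)x_i,\]
so it is correct.\qed
\end{proof}

\begin{lemma}\label{phase2}
For every outcome of Phase 1, Phase 2 has cost $O(M\sum_jt_j\ell_j)$.
\end{lemma}

\begin{proof}
Let $k\in B_j$. We show that $a_k$ is read with probability $O({M\ell_j\over b+S_k})$. If $S_{k-1}<b$, this holds because $b+S_k\le3b\le3M\ell_j$.

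Otherwise, let $s=S_{k-1}$ and $X=X(s)$. Then $3s\ge b+S_k\ge b2^j$. If $X\in[b2^i,b2^{i+1})$, we have
\[{1\over w(X)}={M\ell_i\over b2^i}\le{M\ell_j\over b2^j}(1+|i-j|)2^{j-i}\le{M\ell_j\over b2^j}\Big(1+{(b2^{j+1})^2\over X^2}\Big).\]
The last factor has bounded expectation by Lemma~\ref{counter} with $q=2$.\qed
\end{proof}

\begin{proof}[for Theorem~\ref{main}]
Lemma~\ref{correct} bounds the failure probability. By Lemmas~\ref{phase1} and~\ref{phase2}, the cost is $O(T_b+MT_b(\lambda+H_b))=O(\Phi(L))$.\qed
\end{proof}

The expected running time has the same order if real arithmetic and random draws take unit time. A run of skipped items is generated by one geometric variable, the output is stored as a step function, and the $\pi_j$ are computed by two linear recurrences over the levels reached. The above bounds on $\E[1/w(X)]$ also bound the expected number of jumps.

The following classes extend those of~\cite{FLP} from one sum to all partial sums.

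\begin{definition}
For $c>1$, the class $\sum_b(c,L)$ consists of the lists of length $n$ in $[0,1]$ whose partial sums $S'_k$ satisfy ${1\over c}\le{b+S'_k\over b+S_k}\le c$ for all $k$.
\end{definition}

\begin{lemma}\label{stable}
\begin{enumerate}
\item $H_b\le\ln3+\sum_j{t_j\over T_b}|j-j^*|$ for every integer $j^*$.
\item For fixed $c$, we have $\Phi(L')=\Theta(\Phi(L))$ for all $L'\in\sum_b(c,L)$. For fixed $\epsilon$ and $\alpha$, we have $\Phi(L)=\Theta(T(1+H))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1: Use Gibbs' inequality with $p_j=2^{-|j-j^*|}/3$.

Statement 2: Assume that $b'/b$ and all ${b'+S'_k\over b+S_k}$ lie in $[1/c,c]$. Let $T',H'$ belong to the $b'$-partition of $L'$. Then $T'\le cT_b$, and the two levels of any position differ by at most an integer $d=d(c)$. Gibbs' inequality with $p_j={1\over2d+1}\sum_{|i-j|\le d}t_i/T_b$ gives $T'H'\le cT_b(H_b+\ln(2d+1))$. The assumption is symmetric, so both claims follow.\qed
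\end{proof}

\begin{corollary}
Fix $\epsilon$ and $\alpha$. The cost of the algorithm is $O(T(1+H))$. If $1+S_k=\Theta(k^\beta)$ for a constant $\beta\in(0,1)$, the cost is $O({n\over S_n})$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{main} and Lemma~\ref{stable}. In the second case $T=\Theta(n^{1-\beta})$. Let $j^*$ be the level of $n$. Since $\sum_kk^{-\beta}(1+\ln{n\over k})=O(n^{1-\beta})$, we get $H=O(1)$.\qed
\end{proof}

\subsection{A One-Pass Algorithm}

Let $\phi(y)=y-1-\ln y$, and let $\Li(\theta)=-\int_0^1\ln(1-\theta u){du\over u}$ be the dilogarithm. For $\theta<1$, define
\[r(\theta)=\int_0^1{du\over1-\theta u},\qquad I(\theta)=\int_0^1\phi\Big({1\over1-\theta u}\Big){du\over u}=\theta r(\theta)-\Li(\theta).\]
The function $r$ increases from $0$ to $\infty$. The function $I$ increases from $0$ to $\infty$ as $\theta$ moves away from $0$ in either direction. Hence there is a unique pair $\theta_-<0<\theta_+$ with
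\[I(\theta_-)=I(\theta_+)\qquad\mbox{and}\qquad r(\theta_+)=(1+\epsilon)^2r(\theta_-).\]
We define $\kappa=\kappa(\epsilon)=1/I(\theta_\pm)$. Expansion at $\theta=0$ gives $\kappa\sim\epsilon^{-2}$ as $\epsilon\to0$. Numerically, $\kappa(1)\approx2.07$.

\begin{theorem}\label{one-pass}
Fix $\epsilon\in(0,1]$ and $\alpha\in(0,1)$. There is a one-pass algorithm that, on every list $L$, gives a $(1+\epsilon)$-approximation with failure probability at most $\alpha$ and cost at most $(1-\alpha+o(1))\,\kappa\,T(L)\ln\ln n$. The term $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $L$.
\end{theorem}

\begin{proof}
Let $z=\kappa(\ln\ln n+2\ln\ln\ln n)$, $q=1+{1\over z}$, and $r_\pm=r(\theta_\pm)$. Run Scan with the ladder $x_i=zq^i$ and offset $0$. Output $S_k$ while $S_k<z$, and $(1+\epsilon)r_-X(S_k)$ afterwards. The latter output is correct if $r_-\le S_k/X(S_k)\le r_+$.

Fix $i$ and $\theta\in\{\theta_-,\theta_+\}$, and let $\vartheta=\theta q^{-i}$. Then $\vartheta Z_i=\theta z(\tau_i/x_i-1)$. Since $w_l=q^l$,
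\[\sum_{l<i}\psi(\vartheta w_l)\le\int_0^\infty\psi(\theta q^{-u})\,du={\Li(\theta)-\theta\over\ln q}\le(z+1)(\Li(\theta)-\theta).\]
By Lemma~\ref{exp}, each of the events $\tau_i<r_-x_i$ and $\tau_i>r_+x_i/q$ has probability at most $\exp(-zI(\theta_\pm)+O(1))=O(e^{-z/\kappa})$.

Let $N=O(z\log n)$ be the first index with $r_-x_N>n$. Except with probability $O(Ne^{-z/\kappa})=O(1/\ln\ln n)$, none of these events occurs for $i\le N$. Then the counter never reaches $x_N$, and in state $x_i$ we have $r_-x_i\le\tau_i\le S_k<\tau_{i+1}\le r_+x_i$. So all outputs are correct.

By Lemma~\ref{counter} and $zq^2\le z+3$, item $a_k$ is read with probability at most $\min(1,{z+3\over S_{k-1}})\le{z+5\over1+S_k}$. The cost is thus at most $(z+5)T$, with failure probability $o(1)$. To gain the factor $1-\alpha$, give up at the start with probability $\alpha-o(1)$.\qed
\end{proof}

\section{Lower Bounds}

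We show that both algorithms are optimal. Without loss of generality, an algorithm never reads a position twice.

\subsection{A Lower Bound for Every Class}

The next theorem applies even to an algorithm that is told the partial sums up to a constant factor and may read in any order.

\begin{theorem}\label{lower-class}
Let $0<\epsilon\le{1\over200}$ and $0<\alpha\le{1\over4}$, and let $L$ be any list. Every algorithm that gives a $(1+\epsilon)$-approximation with failure probability at most $\alpha$ on each list of $\sum_b(16,L)$ has cost $\Omega(\Phi(L))$ on one of them. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $B_0,\ldots,B_J$ be the levels of $L$, with $n\in B_J$. If $J=0$, then $\Phi(L)\le n$. The class contains the zero list and every list with one $1$ and $n-1$ zeros. The output $s_n$ must be zero on the former and positive on the latter. So each position of the zero list is read with probability at least $1-2\alpha\ge{1\over2}$. Assume now that $J\ge1$.

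{\it A random list.} Call level $j$ {\it active} if $|B_j|\ge b2^j/2$. Every $j<J$ is active, because $|B_j|\ge b2^j-1$. In an active level, choose $g_j=\lceil b2^j/4\rceil\le b2^j/2$ disjoint groups of $d_j=\lfloor|B_j|/g_j\rfloor$ positions each. Note that $d_j\ge|B_j|/(2g_j)\ge t_j$.

Let $\delta=100\epsilon$, and give the active levels independent uniform signs $\sigma_j\in\{-1,1\}$. Each group independently gets one nonzero item at a uniform position. In level $j$ this item is $1$ with probability ${1+\sigma_j\delta\over2}$, and ${1\over2}$ otherwise. All other items are $0$. For $k\in B_j$, the new partial sum satisfies $b(2^j-1)/8\le S'_k\le b2^j$. Hence the list is always in $\sum_b(16,L)$. Let $Q$ be the average cost on this random list.

{\it The output reveals the signs.} Given $\sigma_j$, the sum over $B_j$ has mean $({3\over4}+25\sigma_j\epsilon)g_j$. By Theorem~\ref{chernoff}, it deviates from this mean by more than $16\epsilon g_j$ with probability at most $2e^{-21\lambda2^j}$. These bounds add up to less than $\alpha/10$. The difference of two correct outputs estimates the sum over $B_j$ within $2\epsilon b2^j\le8\epsilon g_j$. Comparing it with ${3\over4}g_j$ therefore recovers all signs with probability at least $1-1.1\alpha$.

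{\it Nonzero items are expensive.} Fix one group, the coins of the algorithm, and all items outside the group. Suppose that the algorithm reads $m$ positions of the group when all its answers there are $0$. Then it finds the nonzero item with probability $m/d_j$, and it reads on average at least ${1\over d_j}\sum_{i\le d_j}\min(i,m)\ge m/2$ positions of the group. Thus, if $N_j$ is the number of nonzero items found in $B_j$,
\begin{equation}\label{found}
Q\ge{1\over2}\sum_jt_j\,\E N_j.
\end{equation}
Here and below, sums are over the active levels.

{\it Posterior odds.} Let $\gamma=\ln{1+\delta\over1-\delta}\le3\delta$. Let $Z_j$ be $\gamma$ times the number of ones found in $B_j$, minus $\gamma$ times the number of halves found there. Given the coins and all answers, the signs are independent, and $\sigma_j$ has log odds $Z_j$. Given the signs, whether an item is found is independent of its value. Computing $\E[\sigma_jZ_j]$ in these two ways gives
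\begin{equation}\label{wald}
\E\big[|Z_j|\tanh(|Z_j|/2)\big]=\delta\gamma\,\E N_j.
\end{equation}
Let $Y=\sum_je^{-|Z_j|}$. Any guess of all the signs is wrong with conditional probability at least $1-\prod_j(1+e^{-|Z_j|})^{-1}\ge{Y\over1+Y}$. So $\E{Y\over1+Y}\le1.1\alpha$.

By Markov's inequality, ${Y\over1+Y}\le1.5\alpha$ with probability at least ${1\over4}$. On this event $Y\le2.4\alpha\le0.6$. Hence $\tanh(|Z_j|/2)\ge{1-Y\over1+Y}\ge{1\over4}$ and $\ln{1\over Y}\ge{\lambda\over3}$. Let $T'=\sum_jt_j$. On the same event, Gibbs' inequality with $p_j=e^{-|Z_j|}/Y$ gives
\[\sum_jt_j|Z_j|\ge\Psi,\qquad\mbox{where}\quad\Psi=\sum_jt_j\Big({\lambda\over3}+\ln{T'\over t_j}\Big).\]
With (\ref{found}) and (\ref{wald}), this yields $Q\ge\Psi/(96\delta^2)$.

If level $J$ is active, we are done. Otherwise $t_J<{1\over2}$ and $t_0\ge{1\over4}$, so $T_b\le3T'$. Then $T_bH_b\le\Psi+T'\ln3+T_b/e$, and again $T_b(\lambda+H_b)=O(\Psi)$.\qed
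\end{proof}

\begin{corollary}
For $\epsilon\le{1\over200}$, $\alpha\le{1\over4}$, and every $L$, the worst-case cost of the partial sum problem on $\sum_b(16,L)$ is $\Theta(\Phi(L))$. For fixed $\epsilon$ and $\alpha$ and $1+S_k=\Theta(k)$, it is $\Theta(\log n\log\log n)$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{main} and~\ref{lower-class} with Lemma~\ref{stable}. In the example $T=\Theta(\log n)$, and there are $O(\log n)$ levels, each with $t_j=O(1)$. So $H=\ln\ln n+O(1)$.\qed
\end{proof}

\subsection{The Exact Constant}

\begin{theorem}\label{lower-sharp}
Fix $\epsilon\in(0,1]$, $\alpha\in(0,1)$, and $C_0<(1-\alpha)\kappa$. There is a constant $H_0$ such that the following holds for all large $n$. Consider any algorithm that gives a $(1+\epsilon)$-approximation with failure probability at most $\alpha$ on every $0$-$1$ list of length $n$.
\begin{enumerate}
\item Its cost on some such list $L$ exceeds $C_0T(L)\ln\ln n$.
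\item If the algorithm is one-pass, this list can be chosen with $H(L)\le H_0$.
\end{enumerate}
\end{theorem}

The proof hides a change of density in one of about $\log n$ blocks. An algorithm may vary its sampling rate so that increases are hard to detect at some places and decreases at others. We must find one place where both are hard. Three lemmas do this without loss in the constant.

\begin{lemma}\label{range}
If $\epsilon\le1$, then $\theta_-\ge-3$.
\end{lemma}

\begin{proof}
We have $r({3\over4})={4\over3}\ln4=4r(-3)$. With $\theta=1-e^{-p}$, we have ${dI\over dp}=1-{p\over e^p-1}$. Hence $I(-3)-I({3\over4})=\int_0^{\ln4}(p\coth{p\over2}-2)\,dp>0$. If $\theta_-<-3$, it follows that $\theta_+>{3\over4}$. Then $(1+\epsilon)^2=r(\theta_+)/r(\theta_-)>4$, which is false.\qed
\end{proof}

\begin{lemma}\label{tangent}
Let $\chi(y)=\phi(y)/|y-1|$ and $v\ge0$. Define
\[y=\begin{cases}\max\big(1,\;u\,e^{-\chi(u)(v-1)}\big)&\mbox{if }u>1,\\ \min\big(1,\;u(1+\chi(u)(v-1))\big)&\mbox{if }{1\over4}\le u<1.\end{cases}\]
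Then $y>0$ and $v\phi(y)\le\phi(u)$.
\end{lemma}

\begin{proof}
The function ${\ln y\over y-1}$ is strictly decreasing. So $\chi(y)=|1-{\ln y\over y-1}|$ decreases on $(0,1)$ and increases on $(1,\infty)$. Also $\chi({1\over4})={4\over3}\ln4-1<1$, which gives $y>0$. We may assume $y\ne1$.

Case 1: $u>1$. Let $\mu=\ln u+\chi(u)$. Then $y\in[1,e^\mu]$ and $v\phi(y)=(\mu-\ln y)\phi(y)/\chi(u)$. This function of $y$ is nonnegative and vanishes at both ends. Its interior critical points solve $\ln y+\chi(y)=\mu$, whose only solution is $y=u$. So its maximum is $\phi(u)$.

Case 2: $u<1$. Let $\mu=u(1-\chi(u))>0$. Then $y\in[\mu,1]$ and $v\phi(y)=(y-\mu)\phi(y)/(u\chi(u))$, which again vanishes at both ends. Its interior critical points solve $y(1-\chi(y))=\mu$. The left side is strictly increasing where it is positive, so the maximum is again at $y=u$.\qed
\end{proof}

Given $\eta>0$, an integer $G$, and $y\in(0,\infty)^G$, put
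\[R_i(y)=1+\sum_{h\le i}y_h(e^{\eta h}-e^{\eta(h-1)})\qquad(1\le i\le G).\]
A {\it test} is a triple $(i,y^+,y^-)$ with $R_i(y^+)>(1+\epsilon)^2R_i(y^-)$.

\begin{lemma}\label{tests}
For $0<C<\kappa$, there are $\eta,\zeta>0$, an integer $G$, and a finite set ${\cal Y}$ of tests with the following property. For every $w\in[0,\infty)^G$ with $\sum_hw_h\le C\eta G$, some test in ${\cal Y}$ satisfies $\sum_hw_h\phi(y^\pm_h)\le1-\zeta$ for both signs.
\end{lemma}

\begin{proof}
Fix $C'\in(C,\kappa)$. Let $\vartheta_-=\theta_-$, and choose $\vartheta_+>\theta_+$ with $C'I(\vartheta_+)<1$. For $0\le l<D$, put
\[u_l^\pm={1\over1-\vartheta_\pm e^{-\eta l}},\qquad g_l=e^{-\eta l}-e^{-\eta(l+1)},\qquad\bar r_\pm=e^{-\eta D}+\sum_{l<D}g_lu_l^\pm.\]
As $\eta\to0$ and $\eta D\to\infty$, the Riemann sums $\bar r_\pm$ and $\eta\sum_l\phi(u_l^\pm)$ tend to $r(\vartheta_\pm)$ and $I(\vartheta_\pm)$. So we can fix $\eta$, $D$, and $\zeta$ with
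\[\bar r_+>(1+\epsilon)^2\bar r_-\qquad\mbox{and}\qquad C'\eta\sum_l\phi(u_l^\pm)\le1-2\zeta.\]
Choose $G\ge D$ with $CG\le C'(G-D+1)$. By Lemma~\ref{range}, ${1\over4}\le u_l^-<1<u_l^+$.

Given $w$, let $v_h=w_h/(C'\eta)$. For each $i\in\{D,\ldots,G\}$ we build two vectors $y^\pm$. For $0\le l<D$, the coordinate $y^\pm_{i-l}$ is given by Lemma~\ref{tangent} with $u=u_l^\pm$ and $v=v_{i-l}$. All other coordinates are $1$. Then $\sum_hw_h\phi(y_h^\pm)\le1-2\zeta$, and $e^{-\eta i}R_i(y^\pm)=e^{-\eta D}+\sum_lg_ly^\pm_{i-l}$.

Let $c_l^\pm=g_lu_l^\pm\chi(u_l^\pm)/\bar r_\pm>0$. Jensen's inequality and the bound $\ln x\le x-1$ give, respectively,
\[\ln{R_i(y^+)\over e^{\eta i}\bar r_+}\ge-\sum_lc_l^+(v_{i-l}-1),\qquad \ln{R_i(y^-)\over e^{\eta i}\bar r_-}\le\sum_lc_l^-(v_{i-l}-1).\]
For each $l$, the average of $v_{i-l}$ over $i$ is at most ${CG\over C'(G-D+1)}\le1$. Hence some $i$ has $\sum_l(c_l^++c_l^-)(v_{i-l}-1)\le0$. For this $i$, we get $R_i(y^+)/R_i(y^-)\ge\bar r_+/\bar r_-$, so $(i,y^+,y^-)$ is a test.

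This test satisfies the required bounds in a neighborhood of $w$. The set of all allowed $w$ is compact, so finitely many tests suffice.\qed
\end{proof}

We now define the random input. Fix $C\in(0,\kappa)$ with $(1-\alpha)C>C_0$, and take $\eta,\zeta,G,{\cal Y}$ from Lemma~\ref{tests}. Implied constants may depend on these choices. Let $N=\lceil e^{\sqrt{\ln n}}\rceil^2$, and let $f$ be either of the functions
\[f(k)=k/\sqrt N\qquad\mbox{or}\qquad f(k)=\sqrt k.\]
For $k>N$, let $\rho_k=f(k)-f(k-1)$. These numbers are nonincreasing and at most $1/\sqrt N$. Put $\Lambda=\ln{f(n)\over f(N)}=\Theta(\log n)$ and $J=\lfloor{\Lambda\over\eta G}\rfloor$.

For $1\le j\le J$, let $F_j=\sqrt Ne^{\eta G(j-1)}$. {\it Block} $j$ consists of $G$ {\it cells}, and its $h$th cell is $\{k:e^{\eta(h-1)}<f(k)/F_j\le e^{\eta h}\}$. Independently, each block is {\it plain} with probability $1-1/\ln J$, and then all its cells have multiplier $1$. Otherwise it gets a uniform {\it label}, consisting of a test in ${\cal Y}$ and a sign, and its cells have the multipliers $y^+$ or $y^-$ according to the sign. Positions after the last block have multiplier $1$.

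For $k\le N$, let $a_k=1$ if $k$ is a square, and $a_k=0$ otherwise. For $k>N$, independently, let $a_k=1$ with probability $\rho_k$ times its multiplier, and $a_k=0$ otherwise.

Let $\mu_k$ be the mean of $S_k$ given the multipliers. For $k\ge N$, we have $\mu_k\ge\sqrt N$ and $\mu_k=\Theta(f(k))$. Let ${\cal C}$ be the event that $|S_k-\mu_k|\le\mu_k/\ln n$ for all $k\ge N$. By Theorem~\ref{chernoff}, $\Pr({\cal C})\ge1-1/n$ for large $n$.

The {\it exposure} of a set of positions beyond $N$ is the sum of $\rho_k$ over those that the algorithm reads. Let $W$ be the total exposure, and let $V=\sum_{k>N}{\rho_k\over1+S_k}$.

\begin{lemma}\label{exposure}
We have $\E[V\one_{\cal C}]\le(1+o(1))\Lambda$. For every algorithm as in Theorem~\ref{lower-sharp}, we have $\E[W\one_{\cal C}]\ge(1-\alpha-o(1))\,C\Lambda\ln\ln n$.
\end{lemma}

\begin{proof}
For any fixed $K$, the last $K$ blocks that begin by position $k$ (or all of them, if there are fewer) are plain with probability $1-o(1)$. In that case $\mu_k/f(k)=1+O(e^{-\eta G(K-1)})$. So $S_k/f(k)\to1$ in probability, uniformly in $k>N$. On ${\cal C}$, the ratio $f(k)/S_k$ is bounded. Thus $\E[V\one_{\cal C}]\le(1+o(1))\sum_{k>N}\rho_k/f(k)\le(1+o(1))\Lambda$.

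For the second bound, choose $\xi>0$ so that every test in ${\cal Y}$ satisfies
\begin{equation}\label{gap}
(1-\xi)R_i(y^+)>(1+\epsilon)^2(1+\xi)R_i(y^-).
\end{equation}
Call block $j$ {\it normal} if those of the blocks $j-K,\ldots,j-1$ that exist are plain. Suppose that a normal block $j$ has multipliers $y$, and that $k$ is the last position of its $i$th cell. Then $\mu_k=F_jR_i(y)+O(e^{-\eta GK}F_j+1)$. We fix $K$ so large that, on ${\cal C}$ and for large $n$, the sum $S_k$ lies between $(1-\xi)F_jR_i(y)$ and $(1+\xi)F_jR_i(y)$.

Call a block {\it cheap} if its exposure is at most $C\eta G\ln J$. We define two events. Both require that block $j$ is normal and that the outputs for all positions before it are correct.
\begin{itemize}
\item ${\cal E}_j$ also requires that block $j$ is plain and cheap.
\item ${\cal D}_j$ also requires that block $j$ has a label, say with test $(i,y^+,y^-)$, and that the output $s$ for the last position of its $i$th cell satisfies
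\[\begin{array}{ll}s<(1-\xi)F_jR_i(y^+)/(1+\epsilon)&\quad\mbox{if the sign is }+,\\ s>(1+\epsilon)(1+\xi)F_jR_i(y^-)&\quad\mbox{if the sign is }-.\end{array}\]
\end{itemize}
On ${\cal D}_j\cap{\cal C}$, the first wrong output lies in block $j$. These events are disjoint, so $\sum_j\Pr({\cal D}_j)\le1+J/n\le2$. We claim that
\begin{equation}\label{switch}
\Pr({\cal D}_j)\ge{J^{-1+\zeta/2}\over2|{\cal Y}|\ln J}\Big(\Pr({\cal E}_j)-O\Big({1\over\ln J}\Big)\Big).
\end{equation}

To prove it, fix the coins of the algorithm and all labels and items outside block $j$. The run is then determined by the sequence $\omega$ of positions and values read in block $j$. So are all the outputs, and the correctness of those before block $j$. Let $P_y(\omega)$ be the probability of $\omega$ under multipliers $y$, and $P(\omega)$ its probability for a plain block. Let $w_h\ln J$ be the exposure of the $h$th cell.

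Under $P$, reading position $k$ in cell $h$ adds to $\ln(P/P_y)$ an increment with conditional variance $O(\rho_k)$ and conditional mean
\[\rho_k\ln{1\over y_h}+(1-\rho_k)\ln{1-\rho_k\over1-y_h\rho_k}=\rho_k\phi(y_h)+O(\rho_k^2).\]
Stop before the first read that would take the exposure of the block above $C\eta G\ln J$. The centered increments then form a martingale of variance $O(\ln J)$, and the terms $O(\rho_k^2)$ add up to $o(1)$. We apply Chebyshev's inequality to each of the finitely many vectors $y$ in ${\cal Y}$. Outside a set of $P$-probability $O(1/\ln J)$, every cheap $\omega$ satisfies
\[\ln{P(\omega)\over P_y(\omega)}\le\Big(\sum_hw_h\phi(y_h)+{\zeta\over2}\Big)\ln J\qquad\mbox{for all these }y.\]
For such an $\omega$, Lemma~\ref{tests} gives a test with $P_{y^\pm}(\omega)\ge J^{-1+\zeta/2}P(\omega)$ for both signs. By (\ref{gap}), the output $s$ satisfies the inequality in ${\cal D}_j$ for at least one sign. So if $\omega$ gives ${\cal E}_j$ for a plain block, it gives ${\cal D}_j$ for that label. Each label has probability $1/(2|{\cal Y}|\ln J)$. Summing over $\omega$ and averaging proves (\ref{switch}).

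It follows that $\sum_j\Pr({\cal E}_j)=o(J)$. The probability that ${\cal C}$ holds and block $j$ is not cheap is at least $1-\alpha-\Pr({\cal E}_j)-{K+1\over\ln J}-{1\over n}$. Therefore $\E[W\one_{\cal C}]\ge(1-\alpha-o(1))J\cdot C\eta G\ln J$. Finally, $J\eta G\sim\Lambda$ and $\ln J\sim\ln\ln n$.\qed
\end{proof}

\begin{proof}[for Theorem~\ref{lower-sharp}]
We may assume $C_0>0$. Let $A=C_0\ln\ln n$. We show that the failure of either statement gives
\begin{equation}\label{final}
\E[W\one_{\cal C}]\le A\big(\E[V\one_{\cal C}]+3\big),
\end{equation}
which contradicts Lemma~\ref{exposure} for large $n$. Note that the first $N$ positions contribute at most $2\sqrt N$ to $T$.

Statement 1: Take $f(k)=k/\sqrt N$. Then $W$ is at most the number of reads divided by $\sqrt N$, and $T/\sqrt N\le V+2$. If the cost on every list is at most $AT$, then (\ref{final}) follows.

Statement 2: Take $f(k)=\sqrt k$. For $N<m\le n$, let $L^{(m)}$ consist of the first $m$ items of the random list followed by $n-m$ ones. The appended ones contribute at most $\ln n$ to $T(L^{(m)})$.

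On ${\cal C}$, we have $1+S_k=\Theta(\sqrt k)$ for $k\le m$, so $T(L^{(m)})=\Theta(\sqrt m)$. Apply Lemma~\ref{stable} with $j^*$ the level of position $m$. It gives
\[H(L^{(m)})\le\ln3+O\Big({1\over\sqrt m}\Big(\sum_{k\le m}{1+\ln(m/k)\over\sqrt k}+\ln^2n\Big)\Big)\le H_0\]
for a constant $H_0$.

Suppose that the cost is at most $AT$ on all lists with $H\le H_0$. Let $Q_m$ be the number of reads among positions $N+1,\ldots,m$ of the random list. A one-pass algorithm makes the same reads there when it runs on $L^{(m)}$. Hence
\[\E[Q_m\one_{\cal C}]\le A\,\E\Big[\one_{\cal C}\Big(2\sqrt N+\ln n+\sum_{N<k\le m}{1\over1+S_k}\Big)\Big].\]
Set $\rho_{n+1}=0$, multiply by $\rho_m-\rho_{m+1}\ge0$, and sum over $m$. The left side becomes $\E[W\one_{\cal C}]$. Since $\rho_{N+1}(2\sqrt N+\ln n)\le3$, we obtain (\ref{final}).\qed
\end{proof}

\begin{corollary}
For fixed $\epsilon\in(0,1]$ and $\alpha\le{1\over4}$, every one-pass algorithm costs $\Omega(\log\log n)$ times as much as Approximate-Partial-Sums on some list of length $n$.
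\end{corollary}

\section{Conclusions}

For a small fixed $\epsilon$, all partial sums of a list in $[0,1]$ can be approximated with $\Theta(T(1+H))$ reads, for every growth pattern. The factor $\log\log n$ is avoidable for a single sum. For partial sums it is necessary when the cost is spread over many scales, or when only one pass is allowed, and its worst-case coefficient is $(1-\alpha)\kappa(\epsilon)$. Our lower bound for this coefficient uses $\epsilon\le1$ through Lemma~\ref{range}. We do not know whether an oscillating sampling rate can improve on $\kappa(\epsilon)$ for large approximation ratios.

\end{document}
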